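# Optimal Perceptual Kalman Filters: The Exact Cost of Temporal Consistency in Online Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A causal filter has perfect perceptual quality when its entire output path has the law of the signal it estimates. For linear Gaussian models, Freirich, Michaeli and Meir showed that some optimal filter of this kind is linear, with a memory that grows with time. They also proposed two reductions of fixed dimension, with no guarantee of global optimality. We solve the unrestricted problem. A recursive filter with a single gain is optimal among all causal filters, and its coefficients come from a semidefinite program of size linear in the horizon. We characterize when the Perceptual Kalman Filter is optimal, and give a closed form for scalar states. We then determine the whole causal distortion-perception function, for the adapted Wasserstein distance and for the Kullback–Leibler divergence. Finally, for detectable time-invariant systems with nondegenerate noise and transition matrix $A$, the least MSE at time $k$ under perfect perceptual quality is $\Theta(1+\|A^k\|^2)$. An undamped oscillator can therefore be tracked with bounded error, although the error of the Perceptual Kalman Filter diverges.

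## 1 Introduction

An online restoration method commits to each frame before it sees the next measurement. If its output must also move like a natural signal, every such commitment restricts what it can display later. Freirich, Michaeli and Meir [8] formalized this difficulty for a Gauss–Markov state observed through noisy linear measurements, and asked for its exact price in MSE.

Their Theorem 1 gives an optimal linear filter whose state grows with time. Designing it is a convex problem with order $T^2$ coefficients, where $T$ is the horizon. They then introduce two restricted families. The first is recursive, stores one vector of *unutilized information*, and is optimized numerically. The second uses only the latest innovation. Its best member, the Perceptual Kalman Filter (PKF), is found in their Theorem 2. Both families are presented as possibly suboptimal. This leaves the following question:

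<center><i>What must an optimal perceptual filter remember, and how small can its error be?</i></center>

We answer it by optimizing over what the output reveals about the state. The measurements then enter through one constraint: the output cannot reveal more than the Kalman filter knows. Our results are as follows.

- The recursive family loses nothing. It reproduces the error covariances of every causal perfect-perception filter, and its optimum is given by a semidefinite program (SDP) of size linear in $T$ (Theorem 1).
- We give a necessary and sufficient condition for the PKF to be optimal (Theorem 2), and solve the scalar problem explicitly (Theorem 3).
- We extend the solution from perfect perceptual quality to every level of perceptual quality (Theorems 4 and 5).
- We find the exact order of growth of the optimal error, and its steady-state value for stable systems (Theorem 6).

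**Related work.** The static tradeoff was introduced in [6] and solved for MSE and the Wasserstein-2 distance in [7]. In sequential compression, Salehkalaibar et al. [12] observed that constraining the joint law makes early errors persist. Zhang et al. [18] study rates under a Kullback–Leibler constraint on the whole sequence. Stavrou and He [15] solve a scalar Gauss–Markov compression problem with a different, conditional notion of perception, using a scalar error decomposition similar to ours.

Two of our ingredients are borrowed. The first is the description of attainable posterior covariances by linear matrix inequalities. It comes from Gaussian persuasion [13, 14], and a related parametrization is used in sequential rate-distortion theory [16]. Our Lemmas 1 and 2 adapt it to an output with a prescribed law. The second is the stepwise coupling of innovations, which gives the *bicausal* transport cost between Gaussian processes [1, 2, 9, 10]. The PKF is a coupling of that type. The filtering problem imposes causality in only one direction, in the sense of [4], and this allows a filter to postpone the use of information.

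## 2 Preliminaries: Distortion, perception and Gaussian couplings

Given a divergence $d$, the distortion-perception function $D(\rho)$ is the least distortion of an estimator whose law is within $\rho$ of the signal's law [6]. In the static setting, with MSE and the Wasserstein-2 distance, [7] shows that

$$D(\rho)=D^*+(\rho^*-\rho)_+^2, \tag{1}$$

where $D^*$ and $\rho^*$ are the distortion and perception index of the posterior mean.

We write $\|u\|_B^2=u^\top Bu$. The symbol $\dagger$ denotes the pseudoinverse, $G^{\dagger/2}=(G^\dagger)^{1/2}$, and $\|\cdot\|_*$ is the nuclear norm. For $Q,G\succeq0$, the following conditions are equivalent (see, e.g., [11]):

- $\begin{bmatrix}Q&Z\\Z^\top&G\end{bmatrix}\succeq0$;
- $\operatorname{Im}Z\subseteq\operatorname{Im}Q$ and $G\succeq Z^\top Q^\dagger Z$;
- $Z=Q^{1/2}\Omega G^{1/2}$ for some $\|\Omega\|\le1$.

For $B\succeq0$, minimizing over such $Z$ defines

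$$\beta_B(Q,G)\triangleq\min_Z\operatorname{tr}B(Q+G-2Z)=\operatorname{tr}B(Q+G)-2\|Q^{1/2}BG^{1/2}\|_*. \tag{2}$$

The equality follows from the third condition and the duality of the operator and nuclear norms. A minimizer is

$$Z=QBG^{1/2}\big(G^{1/2}BQBG^{1/2}\big)^{\dagger/2}G^{1/2}. \tag{3}$$

Thus $\beta_B(Q,G)$ is the least value of $\mathbb E\|J-g\|_B^2$ over centered vectors $J,g$ with covariances $Q,G$. It is continuous and jointly convex in $(Q,G)$.

## 3 Problem formulation

The state $x_k\in\mathbb R^n$ and the measurements obey

$$x_k=A_kx_{k-1}+q_k,\qquad y_k=C_kx_k+r_k,\qquad k=0,\dots,T,$$

with mutually independent $q_k\sim\mathcal N(0,Q_k)$ and $r_k\sim\mathcal N(0,R_k)$. Quantities with index $-1$ are zero, so $x_0=q_0$. Matrices may be singular unless stated otherwise. We write $Y_0^k=(y_0,\dots,y_k)$, and similarly for other sequences.

A filter is *causal* if each $\hat x_k$ is a square-integrable function of $(Y_0^k,\omega)$, where the private randomness $\omega$ is independent of the model. It is *feasible* if it is causal and $p_{\hat X_0^T}=p_{X_0^T}$. The latter condition says that the increments $J_k=\hat x_k-A_k\hat x_{k-1}$ are independent with laws $\mathcal N(0,Q_k)$.

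For weights $W_k\succeq0$, the cost is

$$\mathcal C(\hat x)=\sum_{k=0}^T\mathbb E\|x_k-\hat x_k\|_{W_k}^2,$$

and $\mathcal C^*$ is its infimum over feasible filters. The setting of [8] is $W_k=\alpha_kI$. We also set

$$B_T=W_T,\qquad B_k=W_k+A_{k+1}^\top B_{k+1}A_{k+1},\qquad N_k=B_kQ_kB_k.$$

**The Kalman filter.** We use the following standard facts [3]. The estimate $\hat x_k^*=\mathbb E[x_k|Y_0^k]$ satisfies $\hat x_k^*=A_k\hat x_{k-1}^*+m_k$, where $m_k$ is the Kalman gain $K_k$ times the innovation. The update $m_k\sim\mathcal N(0,M_k)$ is linear in $Y_0^k$ and independent of $Y_0^{k-1}$. The error $x_k-\hat x_k^*\sim\mathcal N(0,P_k)$ is independent of $Y_0^k$, and

$$M_k=A_kP_{k-1}A_k^\top+Q_k-P_k. \tag{4}$$

**The Perceptual Kalman Filter.** The PKF is the best feasible filter with increments $J_k=\Pi_km_k+w_k$, where the $w_k$ are independent private Gaussian noises. Three time steps suffice for this restriction to cost an arbitrarily large factor.

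**Example.** Take $n=1$, $T=2$, $A_k=1$ and $(Q_0,Q_1,Q_2)=(1,\varepsilon,1)$, with $0<\varepsilon<1$. The cost is the terminal MSE. Choose the first measurement so that $P_0=\varepsilon$, and let the other two be exact. Then $(M_0,M_1,M_2)=(1-\varepsilon,2\varepsilon,1)$. The mismatch at time 1 alone costs the PKF at least $(\sqrt{2\varepsilon}-\sqrt\varepsilon)^2>\varepsilon/6$.

Instead, draw $\xi\sim\mathcal N(0,\varepsilon/2)$ and split $m_1$ into the independent parts $h_\pm=m_1/2\pm\xi$, each of variance $\varepsilon$. Use one part now and save the other:

$$J_0=\frac{m_0}{\sqrt{1-\varepsilon}},\qquad J_1=h_+,\qquad J_2=\frac{h_-+m_2}{\sqrt{1+\varepsilon}}.$$

This filter is feasible, with cost $(1-\sqrt{1-\varepsilon})^2+(\sqrt{1+\varepsilon}-1)^2\le2\varepsilon^2$.

## 4 Optimal perfect perceptual-quality filters

Consider a viewer who sees only the output, and let $\Sigma_k$ be the error covariance of this viewer's best estimate of $x_k$. The reduction in uncertainty at step $k$ is

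$$G_k(\Sigma)\triangleq A_k\Sigma_{k-1}A_k^\top+Q_k-\Sigma_k.$$

The viewer cannot do better than the Kalman filter. This leads to the set

$$\mathcal S\triangleq\{\Sigma=(\Sigma_0,\dots,\Sigma_T):\ \Sigma_k\succeq P_k,\ G_k(\Sigma)\succeq0\ \text{ for all }k\}.$$

It is convex and compact, since $\Sigma_k\preceq\operatorname{Cov}(x_k)$ on it. It contains $P=(P_0,\dots,P_T)$. Define

$$a(\Sigma)=\sum_k\operatorname{tr}W_k\Sigma_k,\qquad b(\Sigma)=\sum_k\beta_{B_k}\big(Q_k,G_k(\Sigma)\big).$$

The first term charges for what has not been revealed. The second charges for revealing information at a rate different from the signal's own.

### 4.1 Optimality of recursive filters

Our main result is the following (proof in App. B).

**Theorem 1.** *For every model and all weights in Sec. 3:*

*(a) The optimal cost over all feasible filters is*

$$\mathcal C^*=\min_{\Sigma\in\mathcal S}\{a(\Sigma)+b(\Sigma)\}. \tag{5}$$

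*Equivalently, it is the value of the SDP*

$$\min_{\Sigma,Z}\ 2\sum_k\operatorname{tr}B_k(Q_k-Z_k)\quad\text{s.t.}\quad\Sigma_k\succeq P_k,\quad\begin{bmatrix}Q_k&Z_k\\Z_k^\top&G_k(\Sigma)\end{bmatrix}\succeq0\quad\text{for all }k. \tag{6}$$

*(b) For every $(\Sigma,Z)$ satisfying the constraints of (6), Algorithm 1 is well defined and feasible, and its cost equals the objective. In particular, a minimizer of (6) gives a globally optimal filter.*

*(c) For every feasible filter, linear or not, some instance of Algorithm 1 has the same error covariance matrix at every time.*

> **Algorithm 1: Optimal perceptual filter**
>
> **Input:** Kalman updates $m_k$, their covariances $M_k$, and matrices $Z_k$ from (6).
>
> **Initialize:** $\Upsilon_0=0$, $U_{-1}=0$.
>
> **For** $k=0,\dots,T$:
>
> 1. Pool the available information: $v_k=A_k\Upsilon_k+m_k$ and $V_k=A_kU_{k-1}A_k^\top+M_k$.
> 2. Sample $w_k\sim\mathcal N(0,Q_k-Z_kV_k^\dagger Z_k^\top)$ and set $J_k=Z_kV_k^\dagger v_k+w_k$.
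> 3. Output $\hat x_k=A_k\hat x_{k-1}+J_k$.
> 4. Store the remainder: $\Upsilon_{k+1}=v_k-Z_k^\top Q_k^\dagger J_k$ and $U_k=V_k-Z_k^\top Q_k^\dagger Z_k$.

Algorithm 1 is the recursive filter of [8, Sec. 4.1] with its two gains equal: $\Phi_k=\Pi_k=Z_kV_k^\dagger$. An optimal filter therefore need not distinguish old information from new. Program (6) has $O(n^2T)$ variables, and each constraint involves at most two consecutive times. By (c), the same family suffices for any criterion based on the per-time error covariances, such as the largest MSE over time.

### 4.2 When is the Perceptual Kalman Filter optimal?

The PKF's cost is $a(P)+b(P)$, the value of the objective in (5) when nothing is withheld. Put

$$H_k=\big(M_k^{1/2}N_kM_k^{1/2}\big)^{1/2},\qquad\tilde A_k=M_k^{\dagger/2}A_kM_{k-1}^{1/2}.$$

**Theorem 2.** *Suppose $Q_k,B_k\succ0$ for all $k$. The PKF is optimal among all feasible filters if and only if, for $k=1,\dots,T$,*

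$$A_k\operatorname{Im}M_{k-1}\subseteq\operatorname{Im}M_k\qquad\text{and}\qquad\tilde A_k^\top H_k\tilde A_k\preceq H_{k-1}.$$

The proof is in App. C. The first condition is restrictive when there are fewer measurements than states. For noisy scalar measurements, it requires $A_kK_{k-1}$ to be a multiple of $K_k$.

### 4.3 An exactly solvable case: Scalar states

Let $n=1$, and set $\gamma_0=1$ and $\gamma_k=(A_1\cdots A_k)^2$.

**Theorem 3.** *Suppose $M_0>0$ and $\gamma_k,N_k>0$ for all $k$. Form the greatest convex minorant of the points*

$$\Big(\sum_{j\le k}\gamma_jN_j,\ \sum_{j\le k}M_j/\gamma_j\Big),\qquad k=-1,\dots,T.$$

*Let $s_k$ be its slope between the abscissae with indices $k-1$ and $k$. Then $Z_k=\gamma_kB_kQ_k\sqrt{s_k}$ is optimal in (6), and*

$$\mathcal C^*=2\sum_kB_kQ_k\big(1-\gamma_kB_k\sqrt{s_k}\big).$$

The proof is in App. C. Information acts here as a resource that can be saved but not borrowed. The convex-minorant solution of such allocation problems is classical in isotonic regression [5] and in energy-harvesting communication [17].

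## 5 The causal distortion-perception function

We now allow the output law to differ from the signal's, and define

$$D_d(\rho)=\inf\{\mathcal C(\hat x):\ \hat x\text{ causal},\ d(p_{\hat X_0^T},p_{X_0^T})\le\rho\}.$$

The optimal filters use a variant of Algorithm 1. Given $\Sigma\in\mathcal S$, write $G_k=G_k(\Sigma)$ and $V_k=G_k+\Sigma_k-P_k$. Choose matrices $\hat Q_k,Z_k$ with

$$\Gamma_k=\begin{bmatrix}\hat Q_k&Z_k\\Z_k^\top&G_k\end{bmatrix}\succeq0,\qquad\text{and put}\qquad F_k=\begin{bmatrix}Z_k\\G_k\end{bmatrix}.$$

Draw independent private noises $\xi_k\sim\mathcal N(0,\Gamma_k-F_kV_k^\dagger F_k^\top)$. Starting from $\Upsilon_0=0$, run

$$v_k=A_k\Upsilon_k+m_k,\quad\begin{bmatrix}J_k\\g_k\end{bmatrix}=F_kV_k^\dagger v_k+\xi_k,\quad\Upsilon_{k+1}=v_k-g_k,\quad\mu_k=A_k\mu_{k-1}+g_k. \tag{7}$$

Lemma 2 shows that this is well defined. The proofs for this section are in App. D.

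### 5.1 Adapted Wasserstein distance

A coupling of two paths $\hat X,\tilde X$ is *bicausal* [4] if, for every $k$,

$$\tilde X_0^k\perp\hat X_0^T\mid\hat X_0^k\qquad\text{and}\qquad\hat X_0^k\perp\tilde X_0^T\mid\tilde X_0^k. \tag{8}$$

The adapted Wasserstein distance $\mathrm{AW}$ is the infimum of $(\sum_k\mathbb E\|\hat x_k-\tilde x_k\|_{W_k}^2)^{1/2}$ over such couplings. It is a pseudometric if some weights are singular.

**Theorem 4.** *For every $\rho\ge0$,*

$$D_{\rm AW}(\rho)=\min_{\Sigma\in\mathcal S}\Big\{a(\Sigma)+\big(\sqrt{b(\Sigma)}-\rho\big)_+^2\Big\}, \tag{9}$$

*and this program is convex. For a minimizer $\Sigma$, run (7) with $\hat Q_k=Q_k$ and with $Z_k$ given by (3) for $(B_k,Q_k,G_k)$. An optimal filter is*

$$\hat x_k=A_k\hat x_{k-1}+\tau J_k+(1-\tau)g_k,\qquad\tau=\big(1-\rho/\sqrt{b(\Sigma)}\big)_+,$$

*with $\tau=0$ if $b(\Sigma)=0$. The choice $\Sigma=P$ minimizes (9) for every $\rho$ if and only if the PKF attains $\mathcal C^*$.*

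The causal tradeoff is thus a lower envelope of curves of the static form (1). The interpolation along each curve is the idea of [7]. The additional choice is how much information to withhold.

### 5.2 Kullback–Leibler divergence

Here we assume $Q_k\succ0$ and take $d=\mathrm{KL}(p_{\hat X_0^T}\|p_{X_0^T})$. Put

$$\kappa_k(S)=\operatorname{tr}(Q_k^{-1}S)-n-\log\det(Q_k^{-1}S),$$

with value $+\infty$ for singular $S$. For $\lambda>0$, define the backward Riccati recursion

$$B_T^\lambda=W_T,\qquad L_k=(B_k^\lambda+\lambda Q_k^{-1})^{-1}B_k^\lambda,\qquad B_{k-1}^\lambda=W_{k-1}+A_k^\top B_k^\lambda(I-L_k)A_k.$$

**Theorem 5.** *The minimum of $\mathcal C+2\lambda\,\mathrm{KL}$ over all causal filters is the value of the convex program*

$$\ell(\lambda)=\min_{\Sigma\in\mathcal S,\ \hat Q_k\succ0}\Big\{a(\Sigma)+\sum_k\big[\beta_{B_k^\lambda}(\hat Q_k,G_k(\Sigma))+\lambda\kappa_k(\hat Q_k)\big]\Big\}. \tag{10}$$

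*It is attained by running (7) at a minimizer, with $Z_k$ given by (3) for $(B_k^\lambda,\hat Q_k,G_k)$, and setting*

$$\hat x_k=A_k\hat x_{k-1}+L_kA_k(\mu_{k-1}-\hat x_{k-1})+J_k. \tag{11}$$

*For every $\rho>0$, we have $D_{\rm KL}(\rho)=\sup_{\lambda>0}\{\ell(\lambda)-2\lambda\rho\}$.*

The middle term of (11) is a standard linear-quadratic regulator. It spends part of the divergence budget on correcting past decisions.

## 6 Long horizons

We return to perfect perceptual quality (proof in App. E).

**Theorem 6.** *Let $A_k=A$, $C_k=C$, $R_k=R$, and $Q_k=Q$ for $k\ge1$. Suppose $Q_0,Q,R\succ0$ and $(A,C)$ is detectable.*

*(a) There are constants $c,c'>0$, depending only on the model, such that every feasible filter satisfies*

$$\mathbb E\|x_k-\hat x_k\|^2\ge c\,(1+\|A^k\|^2)\quad\text{for all }k,$$

*and one recursive linear filter, feasible for every horizon, satisfies*

$$\mathbb E\|x_k-\hat x_k\|^2\le c'(1+\|A^k\|^2)\quad\text{for all }k.$$

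*In particular, bounded MSE is possible if and only if $\sup_k\|A^k\|<\infty$.*

*(b) Suppose also that $A$ has spectral radius less than one and $W_k=I$. Let $P_\infty=\lim P_k$ and $B=I+A^\top BA$. Then*

$$\lim_{T\to\infty}\frac{\mathcal C^*}{T+1}=\min\big\{\operatorname{tr}\Sigma+\beta_B(Q,G):\ \Sigma\succeq P_\infty,\ G=A\Sigma A^\top+Q-\Sigma\succeq0\big\}. \tag{12}$$

The Kalman error is bounded under these assumptions. Any growth in (a) is therefore caused by the perceptual constraint.

### 6.1 Demonstration: The undamped oscillator

Let $A$ be a planar rotation through an angle outside $\pi\mathbb Z$. Take $C=[1\ \ 0]$, $Q_0=Q=I$ and $R=1$.

Each $M_j$ has rank at most one, so $\mathbb E\|J_j-m_j\|^2\ge1$. For the PKF these mismatches are independent, and rotation preserves their norms. Its MSE at time $k$ is therefore at least $k+1$, whatever weights were used to design it. Theorem 6 gives a feasible filter with bounded MSE.

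For a quarter turn, $P_k$ is diagonal with entries at most $1$ and $2$. The constraints of (6) then hold with $\Sigma_0=I$, $\Sigma_k=2I$ for $k\ge1$, $Z_0=Z_1=0$, and $Z_k=I$ for $k\ge2$. By (15) below, Algorithm 1 has MSE exactly $8$ at every time $k\ge1$.

### 6.2 Demonstration: Nearly constant velocity

Let $A=\begin{bmatrix}1&1\\0&1\end{bmatrix}$, with noisy position measurements and nondegenerate noise. The Kalman MSE is bounded, while an independent sample of the signal has MSE of order $k^3$. The best feasible MSE has order exactly $k^2$. The lower bound comes from the mismatch at time zero, which no later measurement allows the filter to undo.

---

# Supplementary Material

App. A proves a converse lemma and a matching construction. App. B derives Theorem 1 from them. App. C treats the PKF and scalar states, App. D the two distortion-perception functions, and App. E long horizons. For a random sequence $u$, we write $|u|_W^2=\sum_k\mathbb E\|u_k\|_{W_k}^2$.

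## A What a causal filter can reveal

**Lemma 1.** *Let $\mathcal H_k\subseteq\sigma(Y_0^k,\omega)$ be a filtration, with $\mathcal H_{-1}$ trivial. Define*

$$\mu_k=\mathbb E[x_k|\mathcal H_k],\qquad g_k=\mu_k-A_k\mu_{k-1},\qquad\Sigma_k=\operatorname{Cov}(x_k-\mu_k).$$

*Then $\Sigma\in\mathcal S$, $\mathbb E[g_k|\mathcal H_{k-1}]=0$, and $\operatorname{Cov}(g_k)=G_k(\Sigma)$. Every square-integrable $\mathcal H$-adapted sequence $\hat x$ satisfies*

$$\mathcal C(\hat x)=a(\Sigma)+|\mu-\hat x|_W^2. \tag{13}$$

*If $\tilde x_k=A_k\tilde x_{k-1}+J_k$ is adapted and square-integrable, with $\mathbb E[J_k|\mathcal H_{k-1}]=0$, then*

$$|\mu-\tilde x|_W^2=\sum_k\mathbb E\|g_k-J_k\|_{B_k}^2. \tag{14}$$

*Proof.* The noise $q_k$ is independent of $(x_{k-1},Y_0^{k-1},\omega)$. Hence $\mathbb E[x_k|\mathcal H_{k-1}]=A_k\mu_{k-1}$, which gives $\mathbb E[g_k|\mathcal H_{k-1}]=0$. Each side of

$$A_k(x_{k-1}-\mu_{k-1})+q_k=(x_k-\mu_k)+g_k$$

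is a sum of two uncorrelated terms. Taking covariances gives $\operatorname{Cov}(g_k)=G_k(\Sigma)$, so $G_k(\Sigma)\succeq0$.

The Kalman error is independent of $(Y_0^k,\omega)$. Therefore $\Sigma_k=P_k+\operatorname{Cov}(\hat x_k^*-\mu_k)\succeq P_k$.

Equation (13) is the orthogonality principle. For (14), put $\delta_k=\mu_k-\tilde x_k=A_k\delta_{k-1}+g_k-J_k$. Since $g_k-J_k$ is a martingale difference,

$$\mathbb E\|\delta_k\|_{B_k}^2=\mathbb E\|A_k\delta_{k-1}\|_{B_k}^2+\mathbb E\|g_k-J_k\|_{B_k}^2.$$

Sum over $k$ and use the recursion for $B_k$. ∎

**Lemma 2.** *For every $\Sigma\in\mathcal S$ and all $\Gamma_k\succeq0$ as in Sec. 5, recursion (7) is well defined and causal. The pairs $(J_k,g_k)$ are independent, with laws $\mathcal N(0,\Gamma_k)$. For the filtration they generate, $\mu_k,g_k,\Sigma_k$ are the objects of Lemma 1. Moreover, $\mathbb E[J_kx_k^\top]=Z_k$.*

*Proof.* Consider the matrix

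$$\begin{bmatrix}\Gamma_k&F_k\\F_k^\top&V_k\end{bmatrix}=\begin{bmatrix}\hat Q_k&Z_k&Z_k\\Z_k^\top&G_k&G_k\\Z_k^\top&G_k&G_k\end{bmatrix}+\operatorname{diag}(0,0,\Sigma_k-P_k).$$

The first summand is obtained from $\Gamma_k$ by repeating a block row and column, so the sum is positive semidefinite. It follows that $\Gamma_k-F_kV_k^\dagger F_k^\top\succeq0$ and $F_kV_k^\dagger V_k=F_k$. The recursion is thus well defined and causal. All variables in it are centered and jointly Gaussian with the model.

We show by induction that $\Upsilon_k$ has covariance $\Sigma_{k-1}-P_{k-1}$ and is independent of the pairs before time $k$. This is trivial for $k=0$. Suppose it holds at $k$. The update $m_k$ is independent of $Y_0^{k-1}$ and the private noises. Hence $(v_k,\xi_k)$ is independent of the earlier pairs, and by (4),

$$\operatorname{Cov}(v_k)=A_k(\Sigma_{k-1}-P_{k-1})A_k^\top+M_k=V_k.$$

Thus $(J_k,g_k,v_k)$ is independent of the earlier pairs, and its covariance is the block matrix above. In particular, $\Upsilon_{k+1}=v_k-g_k$ is uncorrelated with $(J_k,g_k)$ and has covariance $\Sigma_k-P_k$. This completes the induction.

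The recursions give $\Upsilon_{k+1}=\hat x_k^*-\mu_k$, so

$$x_k-\mu_k=(x_k-\hat x_k^*)+\Upsilon_{k+1}.$$

This vector has covariance $\Sigma_k$ and is independent of all pairs up to time $k$. Since $\mu_k$ is a function of those pairs, it is the required conditional mean. Finally, $\mathbb E[J_kx_k^\top]=\mathbb E[J_k\mu_k^\top]=\mathbb E[J_kg_k^\top]=Z_k$. ∎

## B Optimality of the recursion (proof of Thm. 1)

**The error covariances.** For any feasible filter, define

$$Z_k=\mathbb E[J_kx_k^\top],\qquad e_k=x_k-\hat x_k,\qquad E_k=\operatorname{Cov}(e_k).$$

We have $e_k=(A_ke_{k-1}+q_k)-J_k$. The term in parentheses has covariance $A_kE_{k-1}A_k^\top+Q_k$. It also equals $x_k-A_k\hat x_{k-1}$, and $J_k$ is independent of $\hat x_{k-1}$. Therefore

$$E_k=A_kE_{k-1}A_k^\top+2Q_k-Z_k-Z_k^\top. \tag{15}$$

Multiplying by $B_k$, taking traces and summing gives

$$\mathcal C=2\sum_k\operatorname{tr}B_k(Q_k-Z_k). \tag{16}$$

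**Every feasible filter satisfies the constraints.** Apply Lemma 1 with $\mathcal H_k=\sigma(\hat X_0^k)$. The increment $J_k$ is $\mathcal H_k$-measurable and independent of $\mathcal H_{k-1}$. Hence

$$\mathbb E[J_kg_k^\top]=\mathbb E[J_k\mu_k^\top]=Z_k.$$

The block matrix in (6) is therefore the covariance of $(J_k,g_k)$, and $(\Sigma,Z)$ satisfies the constraints.

**Every such $Z$ is realized.** Let $(\Sigma,Z)$ satisfy the constraints of (6). Put

$$G_k'=Z_k^\top Q_k^\dagger Z_k,\qquad\Sigma_k'=A_k\Sigma_{k-1}'A_k^\top+Q_k-G_k'.$$

Since $G_k'\preceq G_k(\Sigma)$, induction gives $\Sigma_k'\succeq\Sigma_k\succeq P_k$. Also $\operatorname{Im}Z_k\subseteq\operatorname{Im}Q_k$, so $(\Sigma',Z)$ satisfies the constraints too.

Apply Lemma 2 to $(\Sigma',Z)$ with $\hat Q_k=Q_k$. The vector $g_k-Z_k^\top Q_k^\dagger J_k$ has zero covariance and therefore vanishes. Recursion (7), with $\hat x_k=A_k\hat x_{k-1}+J_k$, is then exactly Algorithm 1, where $U_k=\Sigma_k'-P_k$. By Lemma 2, this filter is feasible and has $\mathbb E[J_kx_k^\top]=Z_k$.

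Together with (15) and (16), these two steps prove (b), (c), and that $\mathcal C^*$ is the value of (6). The minimum is attained because the constraint set is compact and nonempty.

**Equivalence with (5).** Telescoping gives

$$\sum_k\operatorname{tr}B_kG_k(\Sigma)=\sum_k\operatorname{tr}B_kQ_k-a(\Sigma). \tag{17}$$

The objective of (6) thus equals $a(\Sigma)+\sum_k\operatorname{tr}B_k(Q_k+G_k(\Sigma)-2Z_k)$. Minimizing over $Z$ by (2) yields (5). ∎

## C The PKF and the scalar case (proofs of Thms. 2 and 3)

Use the variables $U_k=\Sigma_k-P_k$. The set $\mathcal S$ is then described by

$$U_k\succeq0,\qquad G_k=M_k+A_kU_{k-1}A_k^\top-U_k\succeq0.$$

By (2) and (17),

$$a+b=2\sum_k\operatorname{tr}B_kQ_k-2\sum_kf_k(G_k),\qquad f_k(G)=\operatorname{tr}\big(N_k^{1/2}GN_k^{1/2}\big)^{1/2}. \tag{18}$$

Each $f_k$ is concave, because $\beta_{B_k}$ is convex.

A filter with $J_k=\Pi_km_k+w_k$ has $Z_k=\Pi_kM_k$. Subject to $\Pi_kM_k\Pi_k^\top\preceq Q_k$, this ranges over all cross-covariances compatible with $(Q_k,M_k)$. The PKF's cost is therefore $a(P)+b(P)$. It is optimal exactly when $U=0$ maximizes $\sum_kf_k(G_k)$.

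*Proof of Theorem 2.* Suppose first that the range condition fails at some $k$. Take $U_{k-1}=tM_{k-1}$ with $0<t<1$, and set all other $U_j$ to zero. Only two of the $G_j$ change:

$$G_{k-1}=(1-t)M_{k-1},\qquad G_k=M_k+tA_kM_{k-1}A_k^\top.$$

The term $f_{k-1}$ decreases by $O(t)$.

Let $r=\operatorname{rank}M_k$. The matrix $N_k^{1/2}G_kN_k^{1/2}$ dominates both

$$N_k^{1/2}M_kN_k^{1/2}\qquad\text{and}\qquad tN_k^{1/2}(M_k+A_kM_{k-1}A_k^\top)N_k^{1/2}.$$

The first has rank $r$, and the second has larger rank. By monotonicity of eigenvalues, the largest $r$ eigenvalues do not decrease, and the next one is at least a positive constant times $t$. So $f_k$ increases by at least a positive constant times $\sqrt t$. For small $t$, this improves on $U=0$.

Now suppose the range condition holds at every time. Since $U_k+G_k=M_k+A_kU_{k-1}A_k^\top$, induction shows that the ranges of $U_k$ and $G_k$ lie in $\operatorname{Im}M_k$. We can write

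$$U_k=M_k^{1/2}\tilde U_kM_k^{1/2},\qquad G_k=M_k^{1/2}\tilde G_kM_k^{1/2},$$

with $\tilde U_k,\tilde G_k$ acting on $\operatorname{Im}M_k$. On this space,

$$\tilde G_k=I+\tilde A_k\tilde U_{k-1}\tilde A_k^\top-\tilde U_k,\qquad f_k(G_k)=\operatorname{tr}(H_k\tilde G_kH_k)^{1/2}.$$

The second identity holds because $N_kG_k$ and $H_k^2\tilde G_k$ have the same nonzero eigenvalues.

The matrix $H_k$ is positive definite on $\operatorname{Im}M_k$. Hence $f_k$ is differentiable at $\tilde G_k=I$, with gradient $H_k/2$. The derivative of $\sum_kf_k$ at zero, in the direction $\tilde U$, is

$$-\tfrac12\operatorname{tr}H_T\tilde U_T-\tfrac12\sum_{k=1}^T\operatorname{tr}\big(H_{k-1}-\tilde A_k^\top H_k\tilde A_k\big)\tilde U_{k-1}.$$

All sufficiently small positive semidefinite $\tilde U$ are admissible. By concavity, zero is a maximizer exactly when this derivative is nonpositive for all such directions. That is the second condition of the theorem. ∎

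*Proof of Theorem 3.* Set $\bar G_k=G_k/\gamma_k$, $\bar M_k=M_k/\gamma_k$ and $\bar N_k=\gamma_kN_k$. Then $U_k/\gamma_k=\sum_{j\le k}(\bar M_j-\bar G_j)$. By (18), we must maximize $\sum_k\sqrt{\bar N_k\bar G_k}$ subject to

$$\bar G_k\ge0,\qquad\sum_{j\le k}\bar G_j\le\sum_{j\le k}\bar M_j\quad\text{for all }k.$$

The slopes $s_k$ are nondecreasing, and they are positive because $M_0>0$. The choice $\bar G_k=\bar N_ks_k$ is admissible, since its partial sums are the values of the minorant.

Put $\theta_k=s_k^{-1/2}$ and $\theta_{T+1}=0$. For every admissible $\bar G$, the arithmetic-geometric mean inequality and summation by parts give

$$2\sum_k\sqrt{\bar N_k\bar G_k}\le\sum_k\frac{\bar N_k}{\theta_k}+\sum_k\theta_k\bar G_k\le\sum_k\frac{\bar N_k}{\theta_k}+\sum_k(\theta_k-\theta_{k+1})\sum_{j\le k}\bar M_j.$$

For $\bar G_k=\bar N_ks_k$, the first inequality is an equality. So is the second, because the minorant meets the data at its last point and wherever its slope changes. This choice is therefore optimal. Equation (3) gives $Z_k=\sqrt{Q_kG_k}=\gamma_kB_kQ_k\sqrt{s_k}$, and (16) gives the cost. ∎

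## D The distortion-perception functions (proofs of Thms. 4 and 5)

### D.1 Adapted Wasserstein distance

**Lower bound.** Let $\hat x$ be causal with perception index at most $\rho$, and fix $\eta>0$. Choose a bicausal coupling with a path $\tilde X\sim p_{X_0^T}$ such that $|\hat x-\tilde x|_W\le\rho+\eta$.

By the first condition in (8), the law of $\tilde x_k$ given $(\tilde X_0^{k-1},\hat X_0^T)$ depends only on $(\tilde X_0^{k-1},\hat X_0^k)$. Sampling successively from these kernels, with fresh private randomness, realizes the coupling and makes $\tilde x$ a causal filter. We may therefore apply Lemma 1 with $\mathcal H_k=\sigma(\hat X_0^k,\tilde X_0^k)$.

By the second condition in (8), the increment $\tilde x_k-A_k\tilde x_{k-1}$ has conditional law $\mathcal N(0,Q_k)$ given $\mathcal H_{k-1}$. Equations (14) and (2) imply $|\mu-\tilde x|_W^2\ge b(\Sigma)$. By (13) and the triangle inequality,

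$$\mathcal C(\hat x)\ge a(\Sigma)+\big(\sqrt{b(\Sigma)}-\rho-\eta\big)_+^2.$$

Minimize over the compact set $\mathcal S$ and let $\eta\downarrow0$.

**Attainment.** For the stated filter, put $\tilde x_k=A_k\tilde x_{k-1}+J_k$. By Lemmas 1 and 2, $\tilde x$ has the law of $x$ and $|\mu-\tilde x|_W^2=b(\Sigma)$. Since $\hat x=\mu+\tau(\tilde x-\mu)$,

$$\mathcal C(\hat x)=a(\Sigma)+\tau^2b(\Sigma),\qquad|\hat x-\tilde x|_W=(1-\tau)\sqrt{b(\Sigma)}\le\rho.$$

The pairs of increments of $(\hat x,\tilde x)$ are independent over time, and each path generates the same filtration as its own increments. This coupling is therefore bicausal, which proves (9).

**The remaining claims.** The function $\varphi(t)=(\sqrt t-\rho)_+^2$ is convex, nondecreasing and 1-Lipschitz. In particular, (9) is a convex program. If the PKF attains $\mathcal C^*$, then for all $\Sigma\in\mathcal S$,

$$\varphi(b(P))-\varphi(b(\Sigma))\le\big(b(P)-b(\Sigma)\big)_+\le a(\Sigma)-a(P).$$

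Thus $P$ minimizes (9) for every $\rho$. The converse is the case $\rho=0$. ∎

### D.2 Kullback–Leibler divergence

**A completion of squares.** Let $\hat x$ be adapted to a filtration as in Lemma 1. Decompose it as

$$\hat x_k=A_k\hat x_{k-1}+c_k+J_k,$$

where $c_k$ is $\mathcal H_{k-1}$-measurable and $\mathbb E[J_k|\mathcal H_{k-1}]=0$. Then $\delta_k=\mu_k-\hat x_k$ satisfies $\delta_k=A_k\delta_{k-1}-c_k+(g_k-J_k)$.

Put $\Delta_k=B_k^\lambda+\lambda Q_k^{-1}$. For any vectors $h,c$,

$$\|h-c\|_{B_k^\lambda}^2+\lambda\|c\|_{Q_k^{-1}}^2=\|h\|_{B_k^\lambda(I-L_k)}^2+\|c-L_kh\|_{\Delta_k}^2.$$

Taking $c=L_kh$ shows inductively that every $B_k^\lambda$ is positive semidefinite. Now take $h=A_k\delta_{k-1}$ and $c=c_k$. Using the orthogonality of $g_k-J_k$ to the past, summing over $k$, and applying (13), we obtain

$$\mathcal C+\lambda\sum_k\mathbb E\|c_k\|_{Q_k^{-1}}^2=a(\Sigma)+\sum_k\mathbb E\|g_k-J_k\|_{B_k^\lambda}^2+\sum_k\mathbb E\|c_k-L_kA_k\delta_{k-1}\|_{\Delta_k}^2. \tag{19}$$

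**Lower bound.** Let $\hat x$ have finite divergence. Take $\mathcal H_k=\sigma(\hat X_0^k)$ and $\hat Q_k=\operatorname{Cov}(J_k)$. The chain rule gives

$$\mathrm{KL}=\sum_k\mathbb E\,\mathrm{KL}\big(\operatorname{law}(\hat x_k|\hat X_0^{k-1})\,\big\|\,\mathcal N(A_k\hat x_{k-1},Q_k)\big). \tag{20}$$

A law with mean $A_k\hat x_{k-1}+c$ and covariance $S$ has divergence at least $\frac12(\|c\|_{Q_k^{-1}}^2+\kappa_k(S))$ from this Gaussian. This follows from the Gaussian maximum-entropy property, and equality holds for Gaussian laws. Since $\kappa_k$ is convex, Jensen's inequality gives

$$2\,\mathrm{KL}\ge\sum_k\big[\mathbb E\|c_k\|_{Q_k^{-1}}^2+\kappa_k(\hat Q_k)\big]. \tag{21}$$

Combining (19), (21) and (2) yields $\mathcal C+2\lambda\,\mathrm{KL}\ge\ell(\lambda)$.

**Attainment.** The minimum in (10) exists because $\mathcal S$ and the sublevel sets of $\kappa_k$ are compact. For filter (11), let $\mathcal H$ be the filtration of Lemma 2. The last sum in (19) vanishes, and the preceding sum equals $\sum_k\beta_{B_k^\lambda}(\hat Q_k,G_k)$.

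Given $\mathcal H_{k-1}$, the output has law $\mathcal N(A_k\hat x_{k-1}+c_k,\hat Q_k)$. Its law given only $\hat X_0^{k-1}$ is a mixture of these Gaussians. Convexity of the divergence in (20) therefore gives the reverse of inequality (21). Hence $\mathcal C+2\lambda\,\mathrm{KL}\le\ell(\lambda)$.

**The constrained problem.** A filter can use its private randomness to choose between two filters at time zero. The cost is linear under such mixing and the divergence is convex. Thus $D_{\rm KL}$ is convex, as well as finite and nonincreasing on $[0,\infty)$. We have shown that

$$\ell(\lambda)=\inf_{\rho'\ge0}\{D_{\rm KL}(\rho')+2\lambda\rho'\},$$

so $\ell(\lambda)-2\lambda\rho\le D_{\rm KL}(\rho)$ for every $\lambda>0$.

At $\rho>0$, the function $D_{\rm KL}$ has a subgradient $-2\lambda_0\le0$. If $\lambda_0>0$, equality holds at $\lambda=\lambda_0$. If $\lambda_0=0$, then $\ell(\lambda)\ge D_{\rm KL}(\rho)$ for all $\lambda>0$, and we let $\lambda\downarrow0$. ∎

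## E Time-invariant systems (proof of Thm. 6)

We use two standard properties of the Kalman filter [3]: $P_k$ is bounded when $(A,C)$ is detectable, and it converges when $A$ is stable.

### E.1 Lower bound

The information form of the Kalman update gives $P_k^{-1}\preceq Q_k^{-1}+C^\top R^{-1}C$. Hence $P_k\succeq pI$ for some $p>0$ and all $k$.

For a feasible filter, apply (13) and (14) to its natural filtration, with weight $I$ at time $k$ and zero elsewhere. This gives

$$\mathbb E\|x_k-\hat x_k\|^2=\operatorname{tr}\Sigma_k+\sum_{j\le k}\mathbb E\|A^{k-j}(g_j-J_j)\|^2\ge np+\mathbb E\|A^k(g_0-J_0)\|^2.$$

The covariances of $J_0$ and $g_0$ are $Q_0$ and $Q_0-\Sigma_0$, with $\Sigma_0\succeq pI$. For every unit vector $u$, the triangle inequality gives

$$\|u^\top(J_0-g_0)\|_{L^2}\ge\sqrt{u^\top Q_0u}-\sqrt{u^\top(Q_0-\Sigma_0)u}\ge\frac{p}{2\|Q_0\|^{1/2}}.$$

Thus $\operatorname{Cov}(J_0-g_0)\succeq p^2I/(4\|Q_0\|)$, and the MSE is at least $np+p^2\|A^k\|^2/(4\|Q_0\|)$.

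### E.2 Upper bound

An independent sample of the signal is feasible and has MSE $O(\sum_{j\le k}\|A^j\|^2)$. If the spectral radius of $A$ differs from one, the Jordan form shows that this is $O(1+\|A^k\|^2)$.

Suppose the spectral radius is one. Let $d$ be the largest size of a Jordan block with an eigenvalue on the unit circle, so that $\|A^k\|\asymp(k+1)^{d-1}$.

**Step 1: isolate the fastest modes.** Consider the $A$-invariant subspace

$$\mathcal V=\{u\in\mathbb R^n:\ \|A^ku\|=o(k^{d-1})\}.$$

Its complexification is spanned by all Jordan basis vectors except the last vector of each length-$d$ chain with a unimodular eigenvalue. The norm of $A^j|_{\mathcal V}$ decays exponentially if $d=1$, and is $O((j+1)^{d-2})$ otherwise. In both cases,

$$\sum_{j\le k}\|A^j|_{\mathcal V}\|=O\big((k+1)^{d-1}\big). \tag{22}$$

The map induced by $A$ on $\mathbb R^n/\mathcal V$ is diagonalizable over $\mathbb C$ with unimodular eigenvalues, so it is similar to a real orthogonal matrix. There are therefore a surjective matrix $\Xi$ with kernel $\mathcal V$ and an orthogonal matrix $A'$ such that $\Xi A=A'\Xi$.

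**Step 2: track these modes with bounded error.** The process $x_k'=\Xi x_k$ has transition matrix $A'$ and noise covariances $Q_k'=\Xi Q_k\Xi^\top\succ0$. Its estimate $\Xi\hat x_k^*$ has all the Kalman properties listed in Sec. 3, with $P_k'=\Xi P_k\Xi^\top$. These are the only properties of the measurements used in Lemma 2, so the lemma applies to $x'$.

Choose $s$ with $P_k'\preceq sI$ for all $k$. Since $A'$ is orthogonal, the smallest eigenvalue of $\operatorname{Cov}(x_k')$ tends to infinity. Fix $k_0$ with $\operatorname{Cov}(x_{k_0}')\succeq sI$, and set

$$\Sigma_k=\begin{cases}\operatorname{Cov}(x_k'),&k<k_0,\\sI,&k\ge k_0,\end{cases}\qquad Z_k=\begin{cases}0,&k\le k_0,\\Q_k',&k>k_0.\end{cases}$$

Then $G_k=0$ before $k_0$, $G_{k_0}\succeq0$, and $G_k=Q_k'$ afterwards. Lemma 2, with $\hat Q_k=Q_k'$, produces causal independent increments $J_k'\sim\mathcal N(0,Q_k')$. Let $\hat x_k'=A'\hat x_{k-1}'+J_k'$. By (15), its error covariance obeys $E_k'=A'E_{k-1}'A'^\top$ for $k>k_0$. Its MSE is therefore bounded.

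**Step 3: complete the output.** Draw independent private noises

$$\zeta_k\sim\mathcal N\big(0,\ Q_k-Q_k\Xi^\top(Q_k')^{-1}\Xi Q_k\big),$$

and set $J_k=Q_k\Xi^\top(Q_k')^{-1}J_k'+\zeta_k$. These increments are independent with laws $\mathcal N(0,Q_k)$, and $\Xi J_k=J_k'$. The filter $\hat x_k=A\hat x_{k-1}+J_k$ is feasible. Its error $e_k$ satisfies $\Xi e_k=x_k'-\hat x_k'$, which is bounded in $L^2$.

Write $e_k=\Xi^\dagger\Xi e_k+u_k$, with $u_k\in\mathcal V$. Since $\mathcal V$ is invariant,

$$u_k=Au_{k-1}+(I-\Xi^\dagger\Xi)\big(A\Xi^\dagger\Xi e_{k-1}+q_k-J_k\big).$$

The forcing term lies in $\mathcal V$ and is bounded in $L^2$. Minkowski's inequality and (22) give $\|u_k\|_{L^2}=O((k+1)^{d-1})$. This proves (a).

### E.3 The steady state

For matrices $\Sigma,Z$ and $G=A\Sigma A^\top+Q-\Sigma$, the equation for $B$ gives

$$\operatorname{tr}\Sigma+\operatorname{tr}B(Q+G-2Z)=2\operatorname{tr}B(Q-Z). \tag{23}$$

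**Lower bound.** Take minimizers of (6) for each horizon. They are uniformly bounded, because $\Sigma_k\preceq\operatorname{Cov}(x_k)$ and $A$ is stable. Every limit point $(\Sigma,Z)$ of their time averages satisfies

$$\Sigma\succeq P_\infty,\qquad\begin{bmatrix}Q&Z\\Z^\top&G\end{bmatrix}\succeq0.$$

The sum $\sum_{k\le T}\|B_k-B\|$ is bounded in $T$. Along the corresponding subsequence, $\mathcal C^*/(T+1)$ therefore tends to $2\operatorname{tr}B(Q-Z)$. By (23) and (2), this is at least the right side of (12).

**Upper bound.** The constraint set in (12) is compact and contains $P_\infty$. Take a minimizer $\Sigma$, with $Z$ from (3), and let $M_\infty=\lim M_k$.

Using private noise on $\ker M_k$, write $m_k=M_k^{1/2}\eta_k$, where the $\eta_k$ are causal independent standard Gaussian vectors. Put $m_k'=M_\infty^{1/2}\eta_k$. Draw $J_0\sim\mathcal N(0,Q_0)$ and $\Upsilon_1\sim\mathcal N(0,\Sigma-P_\infty)$ privately and independently, and set $\mu_0=0$. From time 1, run (7) with inputs $m_k'$ and the constant matrices $\hat Q=Q$, $Z$, $G$ and $V=G+\Sigma-P_\infty$.

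The induction in Lemma 2 applies unchanged. It shows that the filter $\hat x_k=A\hat x_{k-1}+J_k$ is feasible. It also gives $\mathbb E[J_kz_k^\top]=Z$ for $k\ge1$, where $z_k=\mu_k+\Upsilon_{k+1}$ satisfies $z_k=Az_{k-1}+m_k'$.

Since $\|m_k-m_k'\|_{L^2}\to0$ and $A$ is stable, $\|z_k-\hat x_k^*\|_{L^2}\to0$. Consequently,

$$\mathbb E[J_kx_k^\top]=\mathbb E[J_k\hat x_k^{*\top}]\longrightarrow Z.$$

By (15), the MSE converges to $2\operatorname{tr}B(Q-Z)$. By (23), this is the right side of (12). ∎
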